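# A Short Proof of the Convergence Rate of Overlapping Domain Decomposition Methods for the Dual Rudin–Osher–Fatemi Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang, and Yang proved that their parallel and successive subspace correction methods for the dual Rudin–Osher–Fatemi (ROF) model, with a feasible initial guess and exact local solves, approximate the restored image at the rate $O(n^{-1/2})$ in $L^2$. We give a short, self-contained proof that covers both methods in one computation and yields smaller explicit constants. It expands the energy change of a full iteration exactly and tests each local optimality condition once. For the parallel method with $M_c\ge2$ colors, the same proof enlarges the range of the relaxation parameter from $(0,1/M_c]$ to $(0,2/M_c)$. An example shows that convergence can fail at $2/M_c$.

**Key words.** ROF model, dual formulation, overlapping domain decomposition, subspace correction, convergence rate

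**AMS subject classifications.** 68U10, 65M55, 90C25

## 1. Introduction

Given a noisy image $g\in L^2(\Omega)$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ and a weight $\lambda>0$, the ROF model [11] defines the restored image $u^*$ as the solution of

$$\min_{u\in BV(\Omega)}\Big\{\lambda\,TV(u)+\frac12\|u-g\|_{L^2(\Omega)}^2\Big\}.\tag{1.1}$$

In the dual approach (cf. [2]) one computes $u^*=g-\lambda\operatorname{div}\mathbf p^*$, where $\mathbf p^*$ solves

$$\min_{\mathbf p\in K}\Big\{D(\mathbf p):=\|g-\lambda\operatorname{div}\mathbf p\|_{L^2(\Omega)}^2\Big\},\qquad K:=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le1\}.\tag{1.2}$$

Chang, Tai, Wang, and Yang [3] split $K$ with a partition of unity and obtained a parallel subspace correction (PSC) and a successive subspace correction (SSC) algorithm for (1.2). Since $D$ is not strongly convex, the earlier theory of constraint decomposition [12] gives no rate for them. The main result of [3] is that both satisfy $\|u^n-u^*\|_{L^2(\Omega)}\le Cn^{-1/2}$ with an explicit $C$. The proofs of this and related results that we know fall into three groups.

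- *Recursive inequalities with a square root.* The proof in [3] bounds the energy error by a fraction of the previous error plus a multiple of the square root of the energy decrease. It resolves this recursion with a lemma based on [13] and then optimizes a free parameter. Park [9] gave a shorter derivation of such a recursion for a related discrete parallel method, and concluded with the same lemma.
- *Comparison of function values.* Hilb and Langer [5] treat both algorithms, for more general models and with inexact local solves. They compare each local solution with a point on a segment directed toward the minimizer. They combine this with a monotonicity lemma, a step-length lemma for SSC, and a distinction between two regimes of convergence. Theirs is the simplest proof for these two algorithms that we know, and the closest to ours.
- *Abstract frameworks.* Park interprets parallel methods as gradient methods in [8]. In [10] he extends the Xu–Zikatanov identity to successive methods for composite quadratic problems and gives conditions for a sublinear rate.

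Our proof starts from an exact formula for the energy change of one iteration, valid for PSC and SSC alike. The formula contains a positive multiple of the sum of the squared local corrections. We keep this term, and it absorbs the error made by solving the local problems separately. One inequality results, and it gives both monotonicity and the rate. Formulas of this type are classical for matrix splitting methods (cf. [6]), and one for successive methods appears in [10, (3.13)]. The test point we use is that of [5]. Our contribution is to combine the two so that the intermediate steps listed above are no longer needed.

Section 2 recalls the algorithms. Section 3 contains the proof and compares it with earlier ones. Section 4 treats the endpoint of the parameter range, and section 5 concludes.

## 2. The domain decomposition algorithms

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set $A:=\lambda\operatorname{div}$. The space $H_0(\operatorname{div};\Omega)$ is the closure of $(C_0^\infty(\Omega))^2$ in the graph norm of the divergence.

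### 2.1. Setting

As in [3], $\Omega$ is covered by open subdomains with overlapping size $\delta$, and no point belongs to more than $N_0$ of them. They are grouped into $M_c$ colors, and $\Omega_j$ is the union of the subdomains of color $j$. The indices $i,j$ run from $1$ to $M_c$. We are given functions $\theta_j\in H^1(\Omega)$ and a constant $C_0>0$ with

$$\theta_j\ge0,\qquad\sum_j\theta_j=1,\qquad\operatorname{supp}\theta_j\subset\bar\Omega_j,\qquad\|\nabla\theta_j\|_\infty\le C_0/\delta.\tag{2.1}$$

Thus $\theta_j$ is Lipschitz, and multiplication by $\theta_j$ preserves $H_0(\operatorname{div};\Omega)$ and obeys the product rule.

At most $N_0$ of the $\theta_j$ are positive at any point, because the corresponding open sets $\Omega_j$ are all dense near that point and therefore have a common point. Since $\nabla\theta_j=0$ a.e. on $\{\theta_j=0\}$, we have

$$\sum_j\theta_j^2\le1,\qquad\sum_j|\nabla\theta_j|^2\le N_0C_0^2/\delta^2\quad\text{a.e. in }\Omega.\tag{2.2}$$

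The local constraint sets are $K_j:=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le\theta_j\}$. They are convex, and clearly $\theta_jK\subset K_j$ and $\sum_jK_j\subset K$.

### 2.2. PSC and SSC in a common form

The two algorithms differ only in the weight $\sigma$ with which earlier corrections enter a local problem.

---

**Algorithm I (PSC, $\sigma=0$) and Algorithm II (SSC, $\sigma=\alpha$)**

1. Take $\mathbf p^0\in K$ and $\alpha\in(0,1]$.
2. Given $\mathbf p^n$, compute for $j=1,\dots,M_c$

$$\hat{\mathbf q}_j^n\in\arg\min_{\mathbf v\in K_j}D\Big(\mathbf p^n+\sigma\sum_{i<j}\mathbf e_i^n+\mathbf v-\theta_j\mathbf p^n\Big),\qquad\mathbf e_j^n:=\hat{\mathbf q}_j^n-\theta_j\mathbf p^n.\tag{2.3}$$

3. Update as follows and return to step 2:

$$\mathbf p^{n+1}=\mathbf p^n+\alpha\sum_j\mathbf e_j^n=(1-\alpha)\mathbf p^n+\alpha\sum_j\hat{\mathbf q}_j^n.\tag{2.4}$$

---

For $\sigma=0$ this is [3, (2.14)–(2.15)]. For $\sigma=\alpha$ it is [3, (2.16)–(2.18)], where $\alpha$ is called $\hat\alpha$ and $\theta_i\mathbf p^n+\alpha\mathbf e_i^n$ is called $\mathbf q_i^n$.

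By (2.4), all iterates lie in $K$. The assumption $\mathbf p^0\in K$ is also used in [3] (see Remark 2.1 and the proof of Lemma 3.4 there). Minimizers in (1.2) and (2.3) exist by the direct method, since minimizing sequences are bounded in the graph norm. They need not be unique, and any choice is allowed.

## 3. Convergence analysis

We state the estimate, establish two lemmas, and deduce the estimate from them.

### 3.1. Main results

Fix a minimizer $\mathbf p^*$ of (1.2), and put

$$u^n:=g-A\mathbf p^n,\qquad u^*:=g-A\mathbf p^*,\qquad\zeta^n:=D(\mathbf p^n)-D(\mathbf p^*)=\|u^n\|^2-\|u^*\|^2.$$

We use three constants:

$$\beta:=\frac{2\lambda C_0\sqrt{N_0|\Omega|}}{\delta},\qquad L:=1+\sigma M_c,\qquad\kappa:=\begin{cases}2-\alpha M_c&\text{for Algorithm I},\\2-\alpha&\text{for Algorithm II}.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Let $\{\mathbf p^n\}$ be generated by Algorithm I or II with $\mathbf p^0\in K$ and $\alpha\in(0,1]$. For Algorithm I assume also that $\alpha<2/M_c$. Then, for all $n\ge1$,*

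$$\|u^n-u^*\|\le\sqrt{\zeta^n}\le\frac{C_*}{\sqrt n},\qquad C_*:=\frac{2L}{\sqrt{\alpha\kappa}}\big(\sqrt{\zeta^0}+\beta\big).\tag{3.2}$$

This contains Theorems 3.1 and 3.6 of [3], which read as follows.

**Corollary 3.2.** *Let $\mathbf p^0\in K$, and let $\alpha\in(0,1/M_c]$ in Algorithm I or $\alpha\in(0,1]$ in Algorithm II. Then $\|u^n-u^*\|\le C/\sqrt n$ for all $n\ge1$, where*

$$C=\sqrt{\zeta^0}\Big(\frac2\alpha(2M_c+1)^2+\sqrt2-1\Big)+8\sqrt2\,C_0\lambda|\Omega|^{1/2}\frac{M_c\sqrt{N_0}}{\delta\sqrt\alpha}.\tag{3.3}$$

### 3.2. Two lemmas

If $\mathbf q$ minimizes $\|f-A\mathbf v\|^2$ over $\mathbf v$ in a convex set $S$, then differentiation along segments gives

$$\big(f-A\mathbf q,\,A(\mathbf q-\mathbf v)\big)\ge0\qquad\forall\,\mathbf v\in S.\tag{3.4}$$

Fix $n$. We compare the computed corrections with those that would lead directly to $\mathbf p^*$, and so define

$$a_j:=A\mathbf e_j^n,\qquad b_j:=A\big(\theta_j(\mathbf p^*-\mathbf p^n)\big),\qquad\|a\|^2:=\sum_j\|a_j\|^2,\qquad\|b\|^2:=\sum_j\|b_j\|^2.$$

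The first lemma uses only the fact that $\mathbf p^n\in K$.

**Lemma 3.3.** *We have*

$$\|u^n-u^*\|^2\le\zeta^n\le2\sum_j(u^n,b_j),\qquad\|b\|\le R_n:=\sqrt{\zeta^n}+\beta.\tag{3.5}$$

*Proof.* Note that $\sum_jb_j=u^n-u^*$, and that $(u^*,u^n-u^*)\ge0$ by (3.4). The two bounds on $\zeta^n$ therefore follow from

$$\|u^n-u^*\|^2+2(u^*,u^n-u^*)=\zeta^n=2(u^n,u^n-u^*)-\|u^n-u^*\|^2.$$

By the product rule, $b_j=\theta_j(u^n-u^*)+\lambda\nabla\theta_j\cdot(\mathbf p^*-\mathbf p^n)$. The triangle inequality, (2.2), and $|\mathbf p^*-\mathbf p^n|\le2$ give $\|b\|\le\|u^n-u^*\|+\beta\le R_n$. ∎

**Lemma 3.4.** *Under the assumptions of Theorem 3.1,*

$$\zeta^n-\zeta^{n+1}\ge\frac{\alpha\kappa}{4L^2R_n^2}\,(\zeta^n)^2.\tag{3.6}$$

*Proof.* The residual of the $j$th problem (2.3) at its minimizer is

$$u_j:=u^n-a_j-\sigma\sum_{i<j}a_i.\tag{3.7}$$

For $t\in[0,1]$, the field $\mathbf v=\theta_j\big((1-t)\mathbf p^n+t\mathbf p^*\big)$ lies in $K_j$, and $A(\hat{\mathbf q}_j^n-\mathbf v)=a_j-tb_j$. Hence (3.4) gives $(u_j,a_j)\ge t(u_j,b_j)$. Summing over $j$, we obtain

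$$2\sum_j(u_j,a_j)\ge2t\Big(\sum_j(u^n,b_j)-\sum_j(a_j,b_j)-\sigma\sum_{i<j}(a_i,b_j)\Big)\ge t\zeta^n-2tLR_n\|a\|.\tag{3.8}$$

The last step uses (3.5) and the Cauchy–Schwarz bounds $\sum_j(a_j,b_j)\le\|a\|\|b\|$ and $\sum_{i,j}\|a_i\|\|b_j\|\le M_c\|a\|\|b\|$.

Now let $s:=\sum_ja_j$, so that $u^{n+1}=u^n-\alpha s$ and $2\sum_{i<j}(a_i,a_j)=\|s\|^2-\|a\|^2$. We expand $\|u^{n+1}\|^2$ and substitute for $u^n$ from (3.7):

$$\begin{aligned}\frac{\zeta^n-\zeta^{n+1}}{\alpha}&=2\sum_j(u^n,a_j)-\alpha\|s\|^2\\&=2\sum_j(u_j,a_j)+(2-\sigma)\|a\|^2-(\alpha-\sigma)\|s\|^2\\&\ge t\zeta^n-2tLR_n\|a\|+\kappa\|a\|^2\\&\ge t\zeta^n-t^2L^2R_n^2/\kappa.\end{aligned}\tag{3.9}$$

The third line follows from (3.8) and $\|s\|^2\le M_c\|a\|^2$, and the fourth from completing the square.

Take $t=\kappa\zeta^n/(2L^2R_n^2)$. This lies in $[0,1]$ because $0<\kappa<2$, $L\ge1$, and $0\le\zeta^n\le R_n^2$. With this choice, (3.9) becomes (3.6). ∎

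### 3.3. Proofs of Theorem 3.1 and Corollary 3.2

By (3.6), the sequence $\{\zeta^k\}$ is nonincreasing. Thus $R_k\le R_0$, and (3.6) gives $\zeta^k-\zeta^{k+1}\ge(\zeta^k)^2/C_*^2$. If $\zeta^n>0$, then

$$\frac1{\zeta^n}\ge\frac1{\zeta^n}-\frac1{\zeta^0}=\sum_{k=0}^{n-1}\frac{\zeta^k-\zeta^{k+1}}{\zeta^k\zeta^{k+1}}\ge\frac n{C_*^2}.$$

So $\zeta^n\le C_*^2/n$, which is trivially true if $\zeta^n=0$. Together with (3.5), this proves Theorem 3.1.

In the parameter ranges of Corollary 3.2, we have $\kappa\ge1$ and $L\le2M_c$. Therefore

$$C_*\le\frac{4M_c}{\sqrt\alpha}\sqrt{\zeta^0}+8C_0\lambda|\Omega|^{1/2}\frac{M_c\sqrt{N_0}}{\delta\sqrt\alpha},$$

and each term is at most the corresponding term of (3.3). ∎

*Remark 3.1.* Suppose that the subdomain boundaries have measure zero. Since $a_j$ and $b_j$ vanish outside $\bar\Omega_j$, at most $N_0$ indices contribute at almost every point. Applying the Cauchy–Schwarz inequality pointwise in (3.8) and (3.9) then shows that $M_c$ may be replaced by $N_0$ in (3.1) and in Theorem 3.1.

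### 3.4. Comparison with earlier proofs

Several ingredients above are known. Lemma 3.3 is a variant of [3, (3.8) and (3.24)]. The test point $\mathbf v$ appears in [5, Proposition 4.10], and optimizing over such a segment is a standard device for conditional and composite gradient methods [4, 7]. Summing reciprocals is also standard; see [1] and [5, Lemma 4.6]. Improvements of the constant in [3] were already reported in [5].

Part of the length of [5] is due to its greater generality. However, the following steps of that proof remain when it is specialized to (1.2) with exact local solves, and none of them occurs here.

- *The monotonicity lemma* [5, Lemma 4.1], whose counterpart is [3, Lemma 3.3]. It is proved by convexity, once for each algorithm, and it is the source of the restriction $\alpha\le1/M_c$. Here monotonicity is a consequence of (3.6).
- *The step-length lemma* [5, Lemma 4.9], which bounds the SSC corrections by energy differences. Here the term $\kappa\|a\|^2$ in (3.9) absorbs them directly.
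- *The two regimes* of [5, Lemma 4.7 and Theorem 4.2], which lead to a bound in terms of a level-set radius and a switching index. Here $R_n^2\ge\zeta^n$ makes the optimal $t$ admissible at every step, so one explicit bound holds from $n=1$ on.

In contrast to [3, 9], we also need no lemma on recursions with a square root.

## 4. An example at the endpoint

We show that the strict inequality $\alpha<2/M_c$ in Theorem 3.1 cannot be relaxed to $\alpha\le2/M_c$.

Let $M_c\ge2$, and suppose that all $\theta_j$ are at least some $\eta>0$ on a ball $B\subset\Omega$. This holds near the cross points of the four-color tensor product partition in [3, section 4.1]. Take $g=0$, so that $u^*=0$. Choose $\mathbf p^0\in(C_0^\infty(B))^2$ with $|\mathbf p^0|\le\eta$ and $\operatorname{div}\mathbf p^0\not\equiv0$, and run Algorithm I with $\alpha=2/M_c$.

If $\mathbf p^n=\pm\mathbf p^0$, then $\hat{\mathbf q}_j^n:=-(1-\theta_j)\mathbf p^n$ belongs to $K_j$ and gives the value zero in (2.3). It is therefore a minimizer. With this choice $\mathbf e_j^n=-\mathbf p^n$ for every $j$, and

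$$\mathbf p^{n+1}=(1-\alpha M_c)\mathbf p^n=-\mathbf p^n.$$

Hence $\|u^n-u^*\|=\|u^0\|>0$ for all $n$.

For four colors the endpoint is $\alpha=1/2$. This is consistent with the experiments in [3, section 4.2], where PSC converges for $\alpha=1/4$ and is reported as possibly nonconvergent for $\alpha=1/2$ and $\alpha=1$.

## 5. Conclusion

For a feasible initial guess and exact local solves, the convergence theorems of [3] for PSC and SSC follow, with their explicit constants, from the single computation (3.9). For PSC with $M_c\ge2$ colors, the rate holds for all $\alpha\in(0,2/M_c)$ and can fail at $2/M_c$. Within this range our constant is smallest at $\alpha=1/M_c$, the value recommended in [3].

## References

Statement numbers in [5] and [10] refer to the arXiv versions.

[1] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim., 23 (2013), pp. 2037–2060.

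[2] A. Chambolle, *An algorithm for total variation minimization and applications*, J. Math. Imaging Vis., 20 (2004), pp. 89–97.

[3] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang, *Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation*, SIAM J. Imaging Sci., 8 (2015), pp. 564–591.

[4] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[5] S. Hilb and A. Langer, *A general decomposition method for a convex problem related to total variation minimization*, arXiv:2211.00101, 2022.

[6] Z.-Q. Luo and P. Tseng, *On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem*, SIAM J. Control Optim., 29 (1991), pp. 1037–1060.

[7] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013), pp. 125–161.

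[8] J. Park, *Additive Schwarz methods for convex optimization as gradient methods*, SIAM J. Numer. Anal., 58 (2020), pp. 1495–1530.

[9] J. Park, *Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization*, Electron. Trans. Numer. Anal., 54 (2021), pp. 176–197.

[10] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

[11] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[12] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math., 93 (2003), pp. 755–786.

[13] X.-C. Tai and J. Xu, *Global and uniform convergence of subspace correction methods for some convex optimization problems*, Math. Comp., 71 (2002), pp. 105–124.
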